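# The number of reward tokens needed for efficient learning of conjunctive preconditions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement learning; Object-oriented representations; Efficient learning; Lower bounds

## Abstract

Object-oriented Reinforcement Learning (RL) produces dynamics models that transfer between tasks. Marom and Rosman learn reward dynamics in this setting by showing the agent which *reward token* generated each reward, out of $L$ tokens and a default. Their algorithm memorizes disjunctions, such as the condition under which an action is illegal. We ask how much of this cost a better design of the tokens can remove. We consider a deterministic reward given by an unknown conjunction over $D$ propositions, in the KWIK (knows what it knows) model, with arbitrary inputs and a learner that knows the design.

If each of the $L$ tokens is recognized by a binary tree with at most $S$ leaves, then every design and every learner has KWIK-bound at least $\frac12\big(2^{D/(4L\log(2LS)\log(4D+2))}-1\big)$. For $2\le L\le D$ and $D^2\le S\le 2^D$, we match the exponent up to logarithmic factors and an additive $O(\log D)$. Trees of polynomial size therefore need $\Omega(D/\log^3D)$ tokens for a polynomial bound.

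With no limit on tree size, a non-explicit design with $L=2$ achieves $O(D)$. If tokens of any size may depend only on the propositions in the conjunction, then $\lfloor\log D\rfloor+1$ explicit tokens achieve $O(D\log^2D)$ with a polynomial-time learner, and $\Omega(\log D/\log\log D)$ tokens are necessary for that bound.

## 1. Introduction

An agent that faces many related tasks should not have to learn the rules of its world afresh in each of them. Object-oriented representations address this by stating the rules over classes of objects, so that a model learned on one task applies to all others in the domain [1,2]. They also come with guarantees in the KWIK framework, which counts how often a learner must admit that it cannot yet make a prediction [3].

Marom and Rosman [2] extend this approach to reward dynamics. They refactor the reward function into reward tokens, each activated by a binary tree over propositions, and the environment tells the agent which token was activated. Conjunctive conditions are then learned from few observations. Disjunctive conditions are memorized, at a cost that can be exponential in the number of propositions, and the authors name their efficient learning as a direction for future research.

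Disjunctions arise in the simplest domains. In the Taxi domain a pickup is legal if the taxi is on a passenger and is empty. The pickup is therefore illegal under a disjunction, and the agent must learn to predict that outcome too.

The formalism itself suggests a remedy. The refactoring is chosen by the designer, and different tokens may carry the same reward, as the two Taxi penalties do. A designer could split the penalty for an illegal action among several tokens, so that each failure says something about the precondition. One token for each term of the precondition is enough. However, the purpose of tokens is to sort transitions into a small number of groups. This raises the question of how few tokens suffice when they are designed as well as possible.

We study this question for one action whose deterministic reward is an unknown conjunction over $D$ propositions, when any assignment to the propositions may occur. Our contributions are:

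1. a lower bound, for all token designs and all learners, which shows that trees of polynomial size need a nearly linear number of tokens to give a polynomial KWIK-bound;
2. a design that nearly matches this trade-off between the number of tokens, their size and the KWIK-bound, for at least two tokens and size at least $D^2$;
3. an explicit design with logarithmically many tokens, not restricted to small trees, that is learned in polynomial time with a nearly linear bound; and
4. a proof that this number of tokens is optimal up to a factor $O(\log\log D)$ among designs that depend only on the propositions in the precondition.

Our lower bounds also apply to the number of suboptimal episodes of an arbitrary RL agent on a worst-case sequence of tasks from one schema.

Section 2 reviews earlier work. Section 3 gives the formalism, three designs and a learning algorithm. Section 4 states the results, and sections 5 and 6 discuss open questions and conclude. The assumptions and proofs are in the appendices. All logarithms are to base 2.

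## 2. Background

### 2.1. Efficient learning

A KWIK learner receives inputs chosen by an adversary. For each input it must either predict accurately or return $\perp$, and its KWIK-bound limits the number of times it returns $\perp$. Polynomial KWIK-bounds for the dynamics yield sample-efficient RL [3].

It is well known that conjunctions have an exponential KWIK-bound when only their truth value is observed [3,4]. A conjunction may hold at a single input, and then each negative example excludes just one candidate. Previous research avoids this by adding a teacher [4], by allowing mistakes [5,6], or by bounding the length of conditions. Mordoch et al. [7] take the last route for safe learning of planning models, and prove that an exponential dependence on the length is necessary.

Richer feedback has been studied in other models. The trial-and-error model of Bei et al. [8] reveals the index of a violated constraint, and Dasgupta et al. [9] reveal a feature that explains an error. In these works the form of the feedback is fixed in advance. We know of no earlier KWIK lower bound for preconditions that holds however the feedback is designed, subject only to limits on its number of values and its complexity.

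### 2.2. Reward tokens

In [2], the reward dynamics are written as

$$\mathcal R=\sum_{i=1}^L z_iU_i+\Big(1-\sum_{i=1}^Lz_i\Big)U_{L+1},$$

where the $z_i$ are mutually exclusive indicators of the transition and the $U_i$ are reward tokens. The last token is the default. For each action, each $z_i$ is computed by its own binary tree over propositions. After every transition the agent observes both the reward and the index of the active token.

## 3. Refactoring a precondition

### 3.1. Formalism

Fix an action and $D$ propositions. We identify a transition with its truth values $x\in X=\{0,1\}^D$. A *term* prescribes the value of one proposition. Let $\mathcal C_D$ be the set of all $3^D$ conjunctions of terms on distinct propositions, and let $\mathcal C_{D,w}$ contain those with at most $w$ terms. The set of inputs that satisfy a conjunction is a *subcube*.

The action has an unknown precondition $c$ and pays $c(x)\in\{0,1\}$. We call $x$ *legal* if $c(x)=1$ and *illegal* otherwise.

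**Definition 1.** An *$L$-refactoring* of $\mathcal C\subseteq\mathcal C_D$ is a family $\tau$ of maps $\tau_c:X\to[1:L+1]$, one for each $c\in\mathcal C$, such that $\tau_c(x)=\tau_c(y)$ implies $c(x)=c(y)$.

**Definition 2.** A refactoring has *size* $S$ if, for every $c$ and every $i\le L$, the indicator of $\tau_c(x)=i$ is computed by a binary tree over the $D$ propositions with at most $S$ leaves. It is *local* if each $\tau_c$ depends only on the propositions that occur in $c$.

The trees may depend on $c$ in any way, and the default token need not have a small tree.

The learner knows the family $\tau$ but not $c$. In each round it receives $x$, returns $0$, $1$ or $\perp$, and then observes $c(x)$ and $\tau_c(x)$. It may be randomized, and it does not have to predict the token.

**Definition 3.** $\mathcal K(\tau)$ is the least $B$ for which some learner has the following property: for every $c\in\mathcal C$ and every input sequence, with probability at least $2/3$, it makes no wrong prediction and returns $\perp$ at most $B$ times.

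These conventions favour the learner, which strengthens the lower bounds. The learners in our upper bounds are deterministic and use feedback only after returning $\perp$.

### 3.2. Examples

In each of the following designs, legal inputs receive the default token.

**First violation.** Divide the terms of $c$ as evenly as possible into $L$ groups, and report the first group that contains a violated term. If $L=D$, every token has a conjunctive precondition.

**Counting.** Let $v_c(x)$ be the number of terms of $c$ that $x$ violates. An illegal input receives the unique index $i$ for which

$$v_c(x)\equiv 2^{i-1}\pmod{2^i}.$$

This design is local, and it needs $L=\lfloor\log w\rfloor+1$ on $\mathcal C_{D,w}$. For the Taxi pickup, one token means that one condition failed and another means that both did.

**Hashed blocks.** Let $L\ge2$, and fix a block length $b$ and a function $\eta:\mathcal C_b\times\{0,1\}^b\to\{0,1\}$. Divide the propositions into $\lfloor L/2\rfloor$ consecutive groups, each consisting of

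$$t=\Big\lceil \frac{D}{\lfloor L/2\rfloor\, b}\Big\rceil$$

blocks of length $b$. If necessary, pad with dummy propositions that are always 0 and occur in no conjunction. Write $c^q$ and $x^q$ for the parts of $c$ and $x$ in block $q$. If $q$ is the first block with $c^q(x^q)=0$, the token reports the group of $q$ together with the bit $\eta(c^q,x^q)$.

### 3.3. Learning

A design is hard to learn when one token can be returned many times without settling the next prediction.

**Definition 4.** An *$i$-chain* of length $m$ is a sequence $(c_1,x_1),\dots,(c_m,x_m)$ in $\mathcal C\times X$ such that $c_k(x_k)=1$ for all $k$, and

$$c_k(x_j)=0\quad\text{and}\quad\tau_{c_k}(x_j)=i\qquad\text{for all }j<k.$$

Let $m_i(\tau)$ be the greatest length of an $i$-chain, and let $m(\tau)=\max_i m_i(\tau)$.

Chains are a single-label version of the sequences that define the eluder dimension [10,11].

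Let $I$ be the set of indices that some $\tau_c$ assigns to an illegal input. Algorithm 1 keeps a list $Y_0$ of legal inputs and a list $Y_i$ of illegal inputs for each $i\in I$. All lists start empty.

> **Algorithm 1:** prediction and update for an input $x$.
>
> 1. If $Y_0$ is non-empty and $x$ lies in the smallest subcube containing $Y_0$, return 1.
> 2. If, for some $i\in I$, no $c\in\mathcal C$ has $c(x)=1$ while $c(y)=0$ and $\tau_c(y)=i$ for all $y\in Y_i$, return 0.
> 3. Otherwise return $\perp$. Append $x$ to $Y_0$ if it is legal, and to $Y_i$ if it is illegal with index $i$.

Step 2 searches over conjunctions, so this algorithm need not run in polynomial time. For the counting design we replace that step by a test on linear congruences.

## 4. Theory

### 4.1. Chains and exploration

Chains determine the KWIK-bound up to a factor $O(L)$ and an additive term $D+1$.

**Proposition 1.** *Every refactoring satisfies*

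$$\frac{m(\tau)-1}{2}\le\mathcal K(\tau)\le D+1+\sum_{i\in I}m_i(\tau).$$

The lower bound persists outside the KWIK protocol. Consider a *Switch* domain with one object class, whose attributes are *id* and *on*. The $k$th proposition states that some switch with *id* $k$ is on. A task starts with $D$ switches in a configuration $x$ and offers two actions, both of which end the episode. *Try* pays $c(x)$ and reveals $\tau_c(x)$. *Skip* pays $1/2$ and reveals nothing.

**Proposition 2.** *Suppose that, for every $c\in\mathcal C$ and every sequence of Switch tasks, an agent acts suboptimally in at most $B$ episodes with probability at least $2/3$. Then $B\ge(m(\tau)-1)/2$.*

Both propositions are proved in Appendix B. Each lower bound below is obtained by finding a chain, so it applies to both measures.

### 4.2. Tokens with small trees

Our main result is proved in Appendix C.

**Theorem 1** (Lower bound for all designs). *For all $D,L,S\ge1$, every $L$-refactoring $\tau$ of $\mathcal C_D$ of size $S$ satisfies*

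$$\log\big(2\mathcal K(\tau)+1\big)\ \ge\ \log m(\tau)\ \ge\ \frac{D}{4L\log(2LS)\log(4D+2)}.$$

The proof repeatedly finds many preconditions that give the same token to many inputs, and uses them to join two chains. Building a homogeneous set from homogeneous pairs is a known method in Ramsey theory [12,13]. The difficulty here is that each precondition has its own trees, and the inputs left after a few steps may reach only very deep leaves. We handle this with a density-restoring step of the kind used in communication complexity [14]. A weighted induction accounts for the default token, whose tree may be exponentially larger than the others.

The next result uses a random $\eta$, following Erdős's construction of Ramsey graphs [15]. It is proved in Appendix D.

**Theorem 2** (Hashed blocks).

*(a) For $L\ge2$ and $1\le b\le D$, there is an $L$-refactoring of $\mathcal C_D$ of size $D2^b$ with $\mathcal K(\tau)\le D+1+L(32b)^{2t}$, where $t=\lceil D/(\lfloor L/2\rfloor b)\rceil$.*

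*(b) There is a $2$-refactoring of $\mathcal C_D$, of size $2^D$, with $\mathcal K(\tau)\le33D+3$.*

Let $\mathcal K^*(D,L,S)$ be the minimum of $\mathcal K(\tau)$ over all $L$-refactorings of $\mathcal C_D$ of size $S$.

**Corollary 1.** *For $D\ge4$, $2\le L\le D$ and $D^2\le S\le2^D$,*

$$\frac{D}{24L\log S\log D}-2\ \le\ \log\mathcal K^*(D,L,S)\ \le\ O\Big(\frac{D\log\log S}{L\log S}+\log D\Big).$$

Thus the product $L\log S$ governs what a designer can achieve. With a constant number of tokens and trees of polynomial size, the $2^D$ cost of memorization cannot be reduced below $2^{\Omega(D/\log^2D)}$.

Theorem 1 uses long conjunctions. A similar trade-off holds when a short precondition is hidden among many hypothesized propositions. It is proved in Appendix E.

**Theorem 3** (Short preconditions). *Fix $w$, $L$ and $S\ge w+1$, and let $D\to\infty$. Every $L$-refactoring of $\mathcal C_{D,w}$ of size $S$ has*

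$$\mathcal K(\tau)=\Omega\big(D^{\lceil w/(2L\log(2LS))\rceil}\big).$$

*The first-violation design has size $w+1$ and $\mathcal K(\tau)=O(D^{\lceil w/L\rceil})$.*

### 4.3. Local tokens

The design in Theorem 2(b) is not explicit, and it consults propositions that are irrelevant to the action. A local token reports only on which terms of the precondition failed. If their trees may be large, logarithmically many such tokens suffice. The next two theorems are proved in Appendix F.

**Theorem 4** (Counting). *The counting design on $\mathcal C_{D,w}$, with $L=\lfloor\log w\rfloor+1$, has a learner that takes polynomial time per round and has KWIK-bound*

$$(D+1)\Big(1+\frac{L(L+1)}2\Big).$$

The learner applies the closure algorithm for integer lattices [16] to each token. The use of modular counts is in the spirit of algebraic constructions of Ramsey graphs [17,18].

**Theorem 5** (Lower bound for local designs). *Let $\tau$ be a local $L$-refactoring of $\mathcal C_D$, of any size.*

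*(a) We have $m(\tau)\ge D^2/\big(4(3\cdot L!)^6\big)$. Hence, for fixed $\epsilon>0$, the bound $\mathcal K(\tau)\le D^{2-\epsilon}$ requires $L=\Omega(\log D/\log\log D)$.*

*(b) For all fixed $L$ and $d$, $\mathcal K(\tau)=\Omega(D^d)$ as $D\to\infty$.*

Table 1 collects the consequences for $\mathcal C_D$. For its last row, consider the $2^D$ conjunctions that hold at a single input. If $L=1$, each gives one index to all its illegal inputs, and at least half give the same index. These form a chain of length at least $2^{D-1}$.

**Table 1.** The number $L$ of non-default tokens needed to learn $\mathcal C_D$.

| Tokens | Target KWIK-bound | Necessary | Sufficient |
|---|---|---|---|
| Trees of polynomial size | Polynomial | $\Omega(D/\log^3D)$ | $O(D\log\log D/\log^2D)$ |
| Local, any size | $O(D\log^2D)$ | $\Omega(\log D/\log\log D)$ | $\lfloor\log D\rfloor+1$ |
| Unrestricted | $O(D)$ | $2$ | $2$ |

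## 5. Future research

The main terms in Corollary 1 differ by a factor $O(\log D\log\log S)$, and we do not know which is closer to the truth. For local designs, the number of tokens needed for some polynomial bound is unbounded and at most logarithmic, but its growth rate is open. It is also open whether a constant number of unrestricted tokens admits a learner with both a polynomial KWIK-bound and polynomial running time.

Our lower bounds concern worst-case sequences of tasks in which every assignment can occur. Domains whose propositions are strongly dependent, or in which the agent chooses its own source tasks, may need fewer tokens.

## 6. Conclusion

Reward tokens let a designer give information to an agent without changing its rewards. For a conjunctive precondition with arbitrary inputs, we have bounded from both sides what this information can achieve. If tokens are recognized by trees of polynomial size, a polynomial KWIK-bound requires nearly one token for each proposition. If tokens may count violated terms, logarithmically many are enough to learn both the precondition and its disjunctive complement in polynomial time.

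## Appendix A. Assumptions

**Assumption 1.** The reward of the action is deterministic and is given by one conjunction.

**Assumption 2.** Every assignment to the $D$ propositions may be presented, in any order.

**Assumption 3.** The token is a fixed function of the precondition and the current values of these $D$ propositions, and its index is observed.

**Assumption 4.** The learner knows the design $\tau$. Only the upper bounds need this.

## Appendix B. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Take a chain of length $m$ and a learner with bound $B$, and present $x_1,\dots,x_{m-1}$. Let $E_j$ be the event that the learner predicts 0 in round $j$. The feedback before round $j$ is the same under $c_j$ and $c_m$, so $E_j$ has the same probability under both. That probability is at most $1/3$, because the prediction is wrong under $c_j$.

Under $c_m$, with probability at least $2/3$, at least $m-1-B$ of these events occur. Taking expectations gives

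$$\tfrac23(m-1-B)\le\tfrac13(m-1),\tag{B.1}$$

so $B\ge(m-1)/2$.

For the upper bound, run Algorithm 1. Step 1 is correct because the legal inputs form a subcube. Step 2 is correct because the true precondition satisfies the conditions on $Y_i$, so it must fail the condition $c(x)=1$.

Each addition to $Y_0$ after the first increases the dimension of its smallest enclosing subcube, so $|Y_0|\le D+1$. When $x$ is added to $Y_i$, step 2 has not returned. Hence some $c$ accepts $x$ and rejects all earlier members of $Y_i$ with index $i$. These pairs $(c,x)$ form an $i$-chain, so $|Y_i|\le m_i(\tau)$. □

**Proof of Proposition 2.** Take a chain of length $m$, and present each of the tasks $x_1,\dots,x_{m-1}$ for $B+1$ consecutive episodes. Let $E_j$ be the event that the agent skips in all episodes of task $x_j$.

Earlier tasks give identical feedback under $c_j$ and $c_m$, and *Skip* reveals nothing. So $E_j$ has the same probability under both. Under $c_j$ it entails $B+1$ suboptimal episodes, so this probability is at most $1/3$. Under $c_m$, each $j$ for which $E_j$ fails contributes a suboptimal episode. Inequality (B.1) follows as before. □

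## Appendix C. Proof of Theorem 1

Put $S_i=S$ for $i\le L$ and $S_{L+1}=S^L$. Each set $\tau_c^{-1}(i)$ is a union of at most $S_i$ subcubes. For $i\le L$ these are leaves of a tree. For the default token they are intersections of one 0-leaf from each of the $L$ trees. Let $\lambda_i=\log(2LS_i)$. Then

$$\sum_{i=1}^{L+1}\lambda_i=(L+1)\log(2L)+2L\log S\le\Lambda:=2L\log(2LS).\tag{C.1}$$

**Lemma 1.** *Let $\tau$ be an $L$-refactoring of size $S$. Let $A\subseteq X$ have at least two elements, exactly one of which is legal for $c$. Then there are an index $i$ and a subcube $R$ such that $c=0$ and $\tau_c=i$ on $R$, and $|A\cap R|\ge2^{-\lambda_i}|A|$.*

**Proof.** At least $|A|/2$ elements are illegal. None has the index of the legal element, so they use at most $L$ indices. Some index $i$ is therefore given to at least $|A|/(2L)$ of them. One of the at most $S_i$ subcubes forming $\tau_c^{-1}(i)$ contains at least $|A|/(2LS_i)$ of these. By Definition 1, all its points are illegal. □

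**Proof of Theorem 1.** The first inequality is Proposition 1. For $h\in X$, let $c_h$ be the conjunction that holds only at $h$. For non-empty $A\subseteq X$, let $\mu_i(A)\ge1$ be the greatest length of an $i$-chain made of pairs $(c_h,h)$ with $h\in A$. Define

$$\Psi(A)=\log(4D+2)\sum_{i=1}^{L+1}\lambda_i\log\mu_i(A),\qquad \Phi(A)=\max_Q\Big(\log|A\cap Q|-\tfrac12\dim Q\Big),$$

where $Q$ ranges over the subcubes that meet $A$. We prove by induction on $|A|$ that

$$\Psi(A)\ge\Phi(A).\tag{C.2}$$

This suffices, since $\Phi(X)=D/2$ and $\Psi(X)\le\Lambda\log(4D+2)\log m(\tau)$ by (C.1).

If $\Phi(A)\le0$, which includes the case $|A|=1$, then (C.2) is immediate. Otherwise let $Q$ attain the maximum and put $A'=A\cap Q$. Then $|A'|\ge2$.

*Step 1: each precondition has a large subcube with a short description.* For $h\in A'$, apply Lemma 1 to $c_h$ and $A'$, and intersect the resulting subcube with $Q$. This gives an index $i(h)$ and a subcube $R_h\subseteq Q$ such that $h\notin R_h$, the map $\tau_{c_h}$ equals $i(h)$ on $R_h$, and

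$$|A\cap R_h|\ge2^{-\lambda_{i(h)}}|A'|.$$

The maximality of $Q$ gives

$$\log|A\cap R_h|-\tfrac12\dim R_h\le\log|A'|-\tfrac12\dim Q.$$

Together these imply $\dim Q-\dim R_h\le2\lambda_{i(h)}$. So $R_h$ is obtained from $Q$ by adding at most $2\lambda_{i(h)}$ terms.

*Step 2: many preconditions share the same subcube.* Some index $i$ equals $i(h)$ for at least $|A'|/(L+1)$ points $h$. At most $(2D+1)^{2\lambda_i}$ subcubes arise from $Q$ by adding at most $2\lambda_i$ terms. Also $L+1\le2^{\lambda_i}$. Hence there is a subcube $R$ for which the sets

$$A_0=A\cap R,\qquad A_1=\{h\in A':i(h)=i,\ R_h=R\}$$

satisfy

$$|A_0|\ge2^{-\lambda_i}|A'|,\qquad|A_1|\ge2^{-\lambda_i}(2D+1)^{-2\lambda_i}|A'|.$$

These sets are non-empty, and they are disjoint because $h\notin R_h$. Both are therefore smaller than $A$. Both lie in $Q$, and using $Q$ in the definition of $\Phi$ gives

$$\tfrac12\big(\Phi(A_0)+\Phi(A_1)\big)\ge\Phi(A)-\lambda_i-\lambda_i\log(2D+1)=\Phi(A)-\lambda_i\log(4D+2).\tag{C.3}$$

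*Step 3: chains concatenate.* For all $h\in A_1$ and $x\in A_0$ we have $c_h(x)=0$ and $\tau_{c_h}(x)=i$. An $i$-chain in $A_0$ followed by an $i$-chain in $A_1$ is therefore an $i$-chain. Thus

$$\mu_i(A)\ge\mu_i(A_0)+\mu_i(A_1)\ge2\sqrt{\mu_i(A_0)\mu_i(A_1)}.$$

For $j\ne i$, monotonicity gives $\mu_j(A)\ge\sqrt{\mu_j(A_0)\mu_j(A_1)}$. Taking logarithms and summing with the weights in $\Psi$, we obtain

$$\Psi(A)\ge\tfrac12\big(\Psi(A_0)+\Psi(A_1)\big)+\lambda_i\log(4D+2).$$

The induction hypothesis and (C.3) now give (C.2). □

## Appendix D. Proofs of Theorem 2 and Corollary 1

Consider an ordered list of distinct elements of the disjoint union $\mathcal C_b\sqcup\{0,1\}^b$. Its *conflict graph* joins an input $x$ to a conjunction $c$ if $x$ precedes $c$ and $c(x)=0$. Call the list *monochromatic* if $\eta(c,x)$ takes the same value on all edges.

**Lemma 2.** *There is a function $\eta$ for which, for every $n$, every monochromatic list of length $n$ has at most $4bn$ edges.*

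**Proof.** Choose the values of $\eta$ independently and uniformly. There are at most $(3^b+2^b)^n\le5^{bn}$ lists of length $n$. A list with more than $4bn$ edges is monochromatic with probability at most $2^{-4bn}$. The probability of failure is therefore at most $\sum_{n\ge1}(5/16)^{bn}\le5/11$. □

Fix such an $\eta$.

**Lemma 3.** *Let $(c_k,x_k)_{k=1}^m$ be a sequence in $\mathcal C_b\times\{0,1\}^b$, with repetitions allowed, such that $c_k(x_k)=1$ for all $k$. Suppose there is a bit $\beta$ such that $\eta(c_k,x_j)=\beta$ whenever $j<k$ and $c_k(x_j)=0$. Then some subsequence of length at least $m/(32b)^2$ has $c_k(x_j)=1$ for all its positions $j<k$.*

**Proof.** From $c_1,x_1,\dots,c_m,x_m$, keep the first occurrence of each input and the last occurrence of each conjunction. The edges of the resulting list are exactly the pairs $(c_k,x_j)$ with $j<k$ and $c_k(x_j)=0$. This list and all its sublists are therefore monochromatic.

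By Lemma 2, every non-empty induced subgraph has a vertex of degree at most $8b$. Repeatedly remove such a vertex and direct its remaining edges away from it. This orients the graph with all out-degrees at most $8b$.

Mark each vertex independently with probability $p=1/(16b)$. Retain position $k$ if $c_k$ and $x_k$ are marked and none of their out-neighbours is marked. The vertices $c_k$ and $x_k$ are not adjacent, so this has probability at least

$$p^2(1-p)^{16b}\ge p^2/4=(32b)^{-2}.$$

Some outcome therefore retains at least $m/(32b)^2$ positions. If $j<k$ are both retained, then $c_k$ and $x_j$ are both marked, so neither is an out-neighbour of the other. Hence $c_k(x_j)=1$. □

**Proof of Theorem 2.** (a) Use the hashed-blocks design. A tree tests the terms of $c$ in block order. At the first violation it reads the remaining propositions of that block, which determines the token. This tree has at most $D2^{b-1}+1\le D2^b$ leaves, and relabelling its leaves gives a tree for each indicator.

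Take a chain of length $m$ for the token that reports group $g$ and bit $\beta$. For all $j<k$, the first block in which $x_j$ violates $c_k$ lies in group $g$. Process the $t$ blocks of this group in order. Before processing block $q$, we hold a subsequence in which $x_j$ satisfies $c_k$ on every block before $q$, for all $j<k$. Initially the whole chain has this property.

If $c_k^q(x_j^q)=0$ for positions $j<k$ of the subsequence, then $q$ is the first violated block, so $\eta(c_k^q,x_j^q)=\beta$. Apply Lemma 3 to the pairs $(c_k^q,x_k^q)$. This extends the property to block $q$ and loses a factor of at most $(32b)^2$ in length.

After all $t$ blocks, at most one position remains, since every pair $j<k$ has a violated block in group $g$. Hence $m\le(32b)^{2t}$. Proposition 1 with $|I|\le L$ completes the proof.

(b) Take $L=2$ and $b=D$. Every function on $X$ has a tree with $2^D$ leaves. In a chain the inputs are distinct, and so are the conjunctions. The list $c_1,x_1,\dots,c_m,x_m$ is monochromatic and has $\binom m2$ edges. Lemma 2 gives $\binom m2\le8Dm$, so $m\le16D+1$. By Proposition 1, $\mathcal K(\tau)\le D+1+2(16D+1)$. □

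**Proof of Corollary 1.** In the stated range, $\log(2LS)\le2\log S$ and $\log(4D+2)\le3\log D$. Theorem 1 implies $\mathcal K(\tau)\ge1$, so $2\mathcal K(\tau)+1\le4\mathcal K(\tau)$, and the lower bound follows.

For the upper bound, use Theorem 2(a) with $b=\lfloor\log(S/D)\rfloor$. Then $\frac14\log S\le b\le\log S\le D$. Since $\lfloor L/2\rfloor\ge L/3$, we have $t\le1+12D/(L\log S)$. Taking logarithms gives the claim. □

## Appendix E. Proof of Theorem 3

Let $w\le D$ and $n=\lfloor D/w\rfloor$. Arrange $wn$ of the propositions in an array with rows $[1:w]$ and columns $\mathbb Z_n$. For $u\in\mathbb Z_n^w$, let $c_u$ require the $w$ propositions $(r,u_r)$ to be true, and let $x_u$ be the input in which exactly these are true. For $J\subseteq[1:w]$, obtain $x_{u,J}$ from $x_u$ by setting the rows in $J$ to 0.

A *$d$-pattern* for $u$ is a tuple $(i,J_1,\dots,J_d)$ in which the $J_k$ are disjoint non-empty sets of rows, and $\tau_{c_u}(x_{u,J})=i$ for every non-empty union $J$ of these sets.

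**Lemma 4.** *Suppose that each $\tau_{c_u}$ depends on at most $f$ propositions outside $c_u$, and that each $u$ has a $d$-pattern in a fixed collection of $T$ tuples. Then $m(\tau)\ge2^{-w-f}n^d/T$. If $f=0$, then $m(\tau)\ge n^d/T$.*

**Proof.** Call a proposition *foreign* to $u$ if it is outside $c_u$ and $\tau_{c_u}$ depends on it. We first find a set $W\subseteq\mathbb Z_n^w$ such that, for all $u,v\in W$, no proposition foreign to $u$ is true in $x_v$.

If $f=0$, take $W=\mathbb Z_n^w$. Otherwise select each proposition independently with probability $1/2$. Put $u$ in $W$ if all propositions of $c_u$ are selected and none of its foreign propositions is. Some outcome has $|W|\ge2^{-w-f}n^w$.

For $u,v\in W$, let $J=\{r:u_r\ne v_r\}$. The inputs $x_v$ and $x_{u,J}$ agree on every proposition on which $\tau_{c_u}$ depends. So

$$\tau_{c_u}(x_v)=\tau_{c_u}(x_{u,J}).\tag{E.1}$$

Some $W'\subseteq W$ with $|W'|\ge|W|/T$ shares one pattern $(i,J_1,\dots,J_d)$. The indicator vectors of $J_1,\dots,J_d$ generate a subgroup of $\mathbb Z_n^w$ of order $n^d$. One of its cosets contains at least $n^{d-w}|W'|$ elements of $W'$. Any two of these differ exactly on a non-empty union of the $J_k$. By (E.1), their pairs $(c_u,x_u)$ form an $i$-chain in any order. □

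**Proof of Theorem 3.** Let $d=\lceil w/\Lambda\rceil$, with $\Lambda$ as in (C.1). We construct a $d$-pattern for each $u$.

Start with $F=[1:w]$. While $F$ is non-empty, apply Lemma 1 to $c_u$ and the subcube $A=\{x_{u,J}:J\subseteq F\}$, whose only legal point is $x_u$. The set $A\cap R$ is a subcube of $A$ of codimension at most $\lambda_i$. So there are sets $J'\subseteq E\subseteq F$ with $|E|\le\lambda_i$ such that

$$\tau_{c_u}(x_{u,J})=i\quad\text{whenever }J\subseteq F\text{ and }J\cap E=J'.\tag{E.2}$$

Here $J'$ is non-empty because $x_u\notin R$. Record $(i,J')$ and remove $E$ from $F$.

Some index is recorded at least $d$ times, since otherwise $w\le(d-1)\Lambda<w$. Take $d$ sets recorded with that index. They are disjoint. Any non-empty union of them satisfies the condition in (E.2) at the step when its earliest member was recorded. They therefore form a $d$-pattern.

The $L$ trees test at most $LS$ propositions in total, and there are at most $(L+1)(d+1)^w$ patterns. Lemma 4 and Proposition 1 give $\mathcal K(\tau)=\Omega(D^d)$.

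For the first-violation design, testing the terms in order gives trees with at most $w+1$ leaves. In an $i$-chain, write the conjunction of the $i$th group of $c_k$ as a real multilinear polynomial. It has degree at most $\lceil w/L\rceil$, equals 1 at $x_k$, and vanishes at $x_j$ for $j<k$. By the standard triangularity argument these polynomials are linearly independent. Thus $m_i(\tau)\le\sum_{r\le\lceil w/L\rceil}\binom Dr$, and Proposition 1 gives the upper bound. □

## Appendix F. Proofs of Theorems 4 and 5

**Proof of Theorem 4.** The count $v_c(x)$ is a sum of expressions of the form $x_k$ or $1-x_k$. Hence $v_c(x)-2^{i-1}$ is a linear form in $\bar x=(1,x)$ with integer coefficients. Let $H_i\subseteq\mathbb Z_{2^i}^{D+1}$ be its kernel modulo $2^i$. For $i\le L$, we have $\tau_c(x)=i$ exactly when $\bar x\in H_i$.

Let $G_i$ be the subgroup of $\mathbb Z_{2^i}^{D+1}$ generated by $\{\bar y:y\in Y_i\}$. Replace step 2 of Algorithm 1 by the rule that returns 0 if $\bar x\in G_i$ for some $i\le L$. This is correct because $G_i\subseteq H_i$. Each membership test is a system of linear congruences, which can be solved in polynomial time.

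Every addition to $Y_i$ strictly enlarges $G_i$, and so at least doubles its order. Hence $|Y_i|\le i(D+1)$. Summing over $i$ and adding $|Y_0|\le D+1$ gives the bound. □

We use two classical results, both of which are in [19].

- *Triangle theorem.* Every $L$-colouring of the edges of the complete graph on $3\cdot L!$ vertices has a monochromatic triangle.
- *Finite unions theorem (Folkman).* For all $L$ and $d$ there is a $w$ such that every $L$-colouring of the non-empty subsets of $[1:w]$ admits $d$ disjoint non-empty sets whose non-empty unions all have the same colour.

**Proof of Theorem 5.** Use the notation of Appendix E. For each $u$, the map $J\mapsto\tau_{c_u}(x_{u,J})$ colours the non-empty sets of rows with at most $L$ colours, because it avoids the index of the legal input $x_u$. Since $\tau$ is local, Lemma 4 applies with $f=0$.

(a) Let $w=3\cdot L!$. If $w>D$, the claimed bound is less than 1, so assume $w\le D$. Colour each pair $p<q$ in $[1:w]$ by the colour of the interval $[p+1:q]$. A monochromatic triangle $p<q<r$ gives a 2-pattern with sets $[p+1:q]$ and $[q+1:r]$.

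There are at most $(L+1)w^3\le w^4$ such patterns, and $n\ge D/(2w)$. Lemma 4 gives $m(\tau)\ge D^2/(4w^6)$. If $\mathcal K(\tau)\le D^{2-\epsilon}$, Proposition 1 then forces $L!\ge D^{\Omega(1)}$. Hence $L=\Omega(\log D/\log\log D)$.

(b) Take $w$ from the finite unions theorem. Every $u$ then has a $d$-pattern. Both $w$ and the number of patterns are independent of $D$, so Lemma 4 and Proposition 1 give $\mathcal K(\tau)=\Omega(D^d)$. □

## References

[1] C. Diuk, A. Cohen, M.L. Littman, An object-oriented representation for efficient reinforcement learning, in: ICML, 2008.

[2] O. Marom, B. Rosman, Transferable dynamics models for efficient object-oriented reinforcement learning, Artif. Intell. 329 (2024) 104079.

[3] L. Li, M.L. Littman, T.J. Walsh, A.L. Strehl, Knows what it knows: a framework for self-aware learning, Mach. Learn. 82 (2011).

[4] T.J. Walsh, K. Subramanian, M.L. Littman, C. Diuk, Generalizing apprenticeship learning across hypothesis classes, in: ICML, 2010.

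[5] A. Sayedi, M. Zadimoghaddam, A. Blum, Trading off mistakes and don't-know predictions, in: NeurIPS, 2010.

[6] E.D. Demaine, M. Zadimoghaddam, Learning disjunctions: near-optimal trade-off between mistakes and "I don't know's", in: SODA, 2013.

[7] A. Mordoch, E. Scala, R. Stern, B. Juba, Safe learning of PDDL domains with conditional effects, arXiv:2403.15251, 2024.

[8] X. Bei, N. Chen, S. Zhang, On the complexity of trial and error, in: STOC, 2013, arXiv:1205.1183.

[9] S. Dasgupta, A. Dey, N. Roberts, S. Sabato, Learning from discriminative feature feedback, in: NeurIPS, 2018.

[10] D. Russo, B. Van Roy, Eluder dimension and the sample complexity of optimistic exploration, in: NeurIPS, 2013.

[11] G. Li, P. Kamath, D.J. Foster, N. Srebro, Understanding the eluder dimension, in: NeurIPS, 2022, arXiv:2104.06970.

[12] N. Alon, Ramsey graphs cannot be defined by real polynomials, J. Graph Theory 14 (1990).

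[13] N. Alon, J. Pach, R. Pinchasi, R. Radoičić, M. Sharir, Crossing patterns of semi-algebraic sets, J. Comb. Theory, Ser. A 111 (2005).

[14] M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman, Rectangles are nonnegative juntas, SIAM J. Comput. 45 (2016).

[15] P. Erdős, Some remarks on the theory of graphs, Bull. Am. Math. Soc. 53 (1947).

[16] D. Helmbold, R. Sloan, M.K. Warmuth, Learning integer lattices, SIAM J. Comput. 21 (1992).

[17] P. Frankl, R.M. Wilson, Intersection theorems with geometric consequences, Combinatorica 1 (1981).

[18] P. Gopalan, Constructing Ramsey graphs from Boolean function representations, Combinatorica 34 (2014) 173–206.

[19] R.L. Graham, B.L. Rothschild, J.H. Spencer, Ramsey Theory, second ed., Wiley, 1990.
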